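# A Lyapunov Function Proof of Existence and Stability for Singular Riemannian Barrier Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the system (SRB): $\frac{d}{dt}\partial h(x(t))+\nabla\Phi(x(t))\ni 0$ in a real Hilbert space. The function $h$ is proper, lower semicontinuous and $\alpha$-strongly convex; $\Phi$ is bounded below, not necessarily convex, and its gradient is Lipschitz continuous on bounded sets. We give a shorter and more elementary proof of the global existence and uniqueness theorem of Attouch, Bolte, Redont and Teboulle, under their hypotheses. It rests on one observation: $\Phi(x(t))+|x(t)|-t/\alpha$ decreases, and this can be checked without differentiating $x$. Their singular limit theorem, for uniformly strongly convex functions converging in the sense of Mosco, then follows from Gronwall's lemma. It extends to infinite dimension when the initial subgradients converge in norm.

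**Keywords:** Gradient-projection dynamics, mirror flow, global existence, Lyapunov functions, barrier methods, Mosco convergence.

**AMS classification:** 34A60, 34G20, 37N40, 49J45.

## 1 Introduction

The subject of this paper is the differential inclusion

$$\text{(SRB)}\qquad \frac{d}{dt}\partial h(x(t))+\nabla\Phi(x(t))\ni 0,$$

introduced by Attouch, Bolte, Redont and Teboulle [3] as the Singular Riemannian Barrier system, and now often called a mirror flow.

For $h=\frac12|\cdot|^2$ it is the steepest descent equation. For a smooth Legendre function $h$ it is a Hessian Riemannian gradient flow, see Bayer-Lagarias [5] and Alvarez-Bolte-Brahic [1]. For $h=\frac12|\cdot|^2+\delta_C$, with $\delta_C$ the indicator function of a nonempty closed convex set and $p_C$ the projection on this set, it is the gradient-projection system

$$x(t)=p_C(y(t)),\qquad \dot y(t)+\nabla\Phi(p_C(y(t)))=0.$$

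Assume that $h$ is proper, lower semicontinuous and $\alpha$-strongly convex, that $\Phi$ is bounded below, and that $\nabla\Phi$ is Lipschitz continuous on bounded sets. Two questions are answered in [3]:

- Do trajectories exist for all time, and when are they unique?
- Do they converge when $h$ is approximated, for instance by a vanishing barrier?

The answer to the first is the main theorem [3, theorem 3.1]. The answer to the second, in finite dimension, is [3, theorem 5.1]. We reprove both.

The change of unknown $x=\nabla h^*(u)$ turns (SRB) into an ordinary differential equation, so the issue in the main theorem is to exclude blow-up. In [3] this is done by differentiating the curve $x$ almost everywhere, applying the chain rule, integrating to obtain an $L^2$ bound on $\dot x$, and returning to $x$ by the Cauchy-Schwarz inequality in time. The same scheme appears for smooth metrics in [1, theorem 4.1].

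We know of no simpler proof in this generality. Mertikopoulos-Sandholm [10] and Mertikopoulos-Staudigl [11] work on compact domains, where blow-up is not an issue. Cauvin-Mertikopoulos [8], in a stochastic setting, impose a global growth condition. Berthier and Pillaud-Vivien [6] dispense with strong convexity, but take $\Phi$ convex quadratic on $\mathbb R^d$.

We keep the change of unknown, which is part of the statement, and replace the four steps above by one. The continuous function

$$V(t)=\Phi(x(t))+|x(t)|-t/\alpha$$

takes smaller values immediately to the right of every $t$, so its minimum on $[0,T]$ is attained at $T$. This is the required bound on $x(T)$. As in [3], the underlying reason is that motion costs a decrease of $\Phi$. But the estimate now involves no derivative of $x$, no null set and no integral.

The proof of the limit theorem in [3] uses the theorem on graph convergence of subdifferentials, Ascoli's theorem, and an identification of the limit. In section 4 we compare the trajectories directly and need none of the three. For uniformly strongly convex, Mosco convergent functions with norm convergent initial subgradients, this gives convergence and an error bound in any Hilbert space. Section 5 treats the two extensions [3, theorems 6.1 and 6.2] by a single computation.

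The general tools are classical. For Lyapunov functions as a test of global existence, see Kato-Strauss [9]. The minimum argument is the usual proof that a continuous function with a negative Dini derivative decreases. A criterion of that kind, attributed to Goudou, serves in [3, lemma 4.1] for another purpose, the behaviour as $t\to+\infty$. No result of [3] is assumed below.

## 2 The model example. Positivity constraints.

Let $\nu>0$ and $h=\frac\nu2|\cdot|^2+\delta_{\mathbb R^p_+}$. The corresponding system is the vanishing barrier limit of the regularized Lotka-Volterra system, see [3, section 2]. Here $u\in\partial h(x)$ means $x=u^+/\nu$, and (SRB) reads

$$\dot u+\nabla\Phi(u^+/\nu)=0.$$

Take $p=\nu=1$, $\Phi(x)=\frac12(x+1)^2$ and $x(0)=1$. Then

$$u(t)=\begin{cases}2e^{-t}-1,& t\le\ln2,\\ \ln 2-t,& t\ge\ln 2,\end{cases}\qquad x(t)=(2e^{-t}-1)^+.$$

The curve $u$ is $\mathcal C^1$, while $x$ has a corner where it meets the boundary. Such corners are the reason why derivatives are taken almost everywhere in [3]. Yet at every time, corners included, the increment of $x$ over a step $\tau$ is $O(\tau)$. Our estimate needs no more regularity than this.

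## 3 The main result. Global existence for the SRB system.

The hypotheses are those of [3]. The system being autonomous, we take $0$ as initial time.

**H1.** $H$ is a real Hilbert space.

**H2.** $\Phi:H\to\mathbb R$ is $\mathcal C^1$ and bounded below, and $\nabla\Phi$ is Lipschitz continuous (hence bounded) on every bounded set.

**H3.** $h:H\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and there is $\alpha>0$ such that, for $y,z\in\operatorname{dom}h$ and $0<\lambda<1$,

$$h(\lambda z+(1-\lambda)y)\le\lambda h(z)+(1-\lambda)h(y)-\frac\alpha2\lambda(1-\lambda)|z-y|^2 .$$

**Definition.** A solution of (SRB) starting from $x_0\in\operatorname{dom}\partial h$ is a function $x:[0,+\infty[\,\to H$ such that

1. $x$ is continuous and belongs to $W^{1,1}_{\rm loc}([0,+\infty[;H)$;
2. $x(0)=x_0$;
3. some $u\in\mathcal C^1([0,+\infty[;H)$ satisfies $u(t)\in\partial h(x(t))$ and $\dot u(t)+\nabla\Phi(x(t))=0$ for all $t\ge0$.

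We use three textbook facts, all of which are also used in [3].

**F1.** The convex conjugate $h^*$ is differentiable on $H$, and $G=\nabla h^*$ inverts $\partial h$, that is, $u\in\partial h(x)\Leftrightarrow x=Gu$. Moreover

$$\langle u-v,Gu-Gv\rangle\ge\alpha|Gu-Gv|^2\qquad\text{for all }u,v\in H.\tag{1}$$

In particular $G$ is $1/\alpha$-Lipschitz. See [4, corollary 16.30 and theorem 18.15].

**F2.** (Cauchy-Lipschitz.) A locally Lipschitz vector field on $H$ has a unique maximal integral curve $u:[0,t_{\max}[\,\to H$ from each point. If $t_{\max}$ is finite, then $\dot u$ is unbounded: otherwise $u$ would have a limit at $t_{\max}$ and could be continued.

**F3.** Locally Lipschitz curves in $H$ belong to $W^{1,1}_{\rm loc}$. Indeed their difference quotients are bounded in $L^2(0,T;H)$, and a weak cluster point is a distributional derivative. This fact serves only to check item 1 of the definition.

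The auxiliary equation of [3] is

$$\text{(SRBaux)}\qquad \dot u(t)+\nabla\Phi(Gu(t))=0.$$

Points **a**, **b** and **c** below make up [3, theorem 3.1].

**Theorem 3.1** *Assume* **H1-3** *and let $x_0\in\operatorname{dom}\partial h$.*

- **a.** *The solutions of (SRB) starting from $x_0$ are exactly the functions $x=Gu$, where $u$ solves (SRBaux) on $[0,+\infty[$ and $u(0)\in\partial h(x_0)$.*
- **b.** *There is at least one such solution. More precisely, (SRBaux) has a unique solution on $[0,+\infty[$ for every initial value in $H$.*
- **c.** *When $\partial h(x_0)$ has a single element, the solution of (SRB) starting from $x_0$ is unique.*
- **d.** *Every solution starting from $x_0$ satisfies*

$$|x(T)|\le|x_0|+\Phi(x_0)-\inf\Phi+T/\alpha\qquad\text{for all }T\ge 0.\tag{2}$$

**Proof.** Point **a** follows from **F1** and **F3**, and **c** follows from **a** and **b**.

To prove **b** and **d**, let $u:[0,t_{\max}[\,\to H$ be the maximal solution of (SRBaux) from a given point. Set $x=Gu$ and $V(t)=\Phi(x(t))+|x(t)|-t/\alpha$.

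Fix $t<t_{\max}$ and let $\Delta$ denote increments from $t$ to $t+\tau$, as $\tau\downarrow0$. We have $\Delta u=-\tau\nabla\Phi(x(t))+o(\tau)$, hence $\Delta x=O(\tau)$. The first order expansion of $\Phi$ at $x(t)$ and (1) give

$$\Delta\Phi(x)=-\frac1\tau\langle\Delta u,\Delta x\rangle+o(\tau)\le-\frac\alpha\tau|\Delta x|^2+o(\tau).\tag{3}$$

Since $|\Delta x|-\frac\alpha\tau|\Delta x|^2\le\frac{\tau}{4\alpha}$, it follows that

$$\Delta V\le\frac\tau{4\alpha}-\frac\tau\alpha+o(\tau)<0\qquad\text{for small }\tau>0.$$

Thus, for $T<t_{\max}$, the continuous function $V$ can attain its minimum on $[0,T]$ only at $T$. So $V(T)\le V(0)$, which gives (2) with $x_0=x(0)$. A finite $t_{\max}$ would then make $x$ and $\dot u=-\nabla\Phi(x)$ bounded, contrary to **F2**. $\square$

## 4 The SRB dynamics as a limit of barrier systems.

Recall that $h_n\to h$ in the sense of Mosco when

- every $z\in H$ is the norm limit of a sequence $y_n$ with $h_n(y_n)\to h(z)$;
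- $h(w)\le\liminf h_n(w_n)$ whenever $w_n\rightharpoonup w$ weakly.

Both properties pass to subsequences (for the second, fill in the missing terms with $w$). A family $h_\mu$ converges as $\mu\to0$ if it does so along every sequence $\mu(n)\to0$. We add the hypothesis

**H4.** The functions $h_n$ satisfy **H3** with the same $\alpha$ as $h$, and $h_n\to h$ in the sense of Mosco.

Write $G_n=\nabla h_n^*$. The next lemma is a form of the known convergence of resolvents, see [2, chapter 3]. We prove it from the definition.

**Lemma 4.1** *Under* **H1**, **H3** *and* **H4**, *$G_n\to G$ uniformly on compact subsets of $H$.*

**Proof.** All these maps are $1/\alpha$-Lipschitz, so pointwise convergence suffices. Fix $v\in H$. The points $z_n=G_nv$ and $z=Gv$ minimize $f_n=h_n-\langle v,\cdot\rangle$ and $f=h-\langle v,\cdot\rangle$ respectively. Choose $y_n\to z$ with $f_n(y_n)\to f(z)$.

Suppose that $|z_n-y_n|\ge2\varepsilon>0$ along a subsequence. Let $w_n$ be the point of the segment $[y_n,z_n]$ at distance $\varepsilon$ from $y_n$. Strong convexity and $f_n(z_n)\le f_n(y_n)$ give

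$$f_n(w_n)\le f_n(y_n)-\frac\alpha2|w_n-y_n|\,|w_n-z_n|\le f_n(y_n)-\frac{\alpha\varepsilon^2}2 .$$

The bounded sequence $w_n$ has a weak cluster point $w$, and then $f(w)\le f(z)-\alpha\varepsilon^2/2$. This contradicts the minimality of $z$. Hence $z_n\to z$. $\square$

**Theorem 4.1** *Assume* **H1-4**. *Let $u_n$ and $u$ solve (SRBaux) for $h_n$ and $h$ respectively, with $u_n(0)\to u(0)$ in norm. Set $x_n=G_nu_n$ and $x=Gu$. Then*

- **a.** *$x_n\to x$ in $\mathcal C([0,T];H)$ for every $T>0$;*
- **b.** *$\dot x_n\rightharpoonup\dot x$ weakly in $L^2([0,+\infty[;H)$.*

**Proof. a.** The set $u([0,T])$ is compact, so lemma 4.1 gives

$$\varepsilon_n:=\frac1\alpha|u_n(0)-u(0)|+\max_{0\le t\le T}|G_nu(t)-Gu(t)|\longrightarrow0 .$$

In particular $x_n(0)\to x(0)$. By (2), all the trajectories remain in one ball during $[0,T]$. Let $L$ be a Lipschitz constant of $\nabla\Phi$ on this ball. For $t\le T$,

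$$|x_n(t)-x(t)|\le\frac1\alpha|u_n(t)-u(t)|+|G_nu(t)-Gu(t)|\le\varepsilon_n+\frac L\alpha\int_0^t|x_n(s)-x(s)|\,ds .$$

Gronwall's lemma yields

$$\max_{0\le t\le T}|x_n(t)-x(t)|\le\varepsilon_ne^{LT/\alpha}.$$

**b.** This assertion concerns velocities, and it is the only place where we need the energy inequality of [3]. The locally Lipschitz functions $x_n$ and $\Phi\circ x_n$ are differentiable almost everywhere and are primitives of their derivatives [7, appendix]. Divide (3) by $\tau$, let $\tau\downarrow0$ and integrate to obtain

$$\alpha\int_0^{+\infty}|\dot x_n|^2\le\Phi(x_n(0))-\inf\Phi,$$

and likewise for $x$. So $\dot x_n-\dot x$ is bounded in $L^2$. By **a**, its scalar product with each function $\mathbf 1_{[0,t]}\,e$, where $t>0$ and $e\in H$, tends to $0$. These functions span a dense subspace of $L^2$. $\square$

The first corollary is [3, theorem 5.1].

**Corollary 4.1** *Assume* **H1-3** *with $H$ finite dimensional. Let the functions $h_\mu$, $\mu>0$, satisfy* **H3** *with the same $\alpha$, and converge to $h$ in the sense of Mosco as $\mu\to0$. Let $x_\mu$ be a solution of (SRB) for $h_\mu$. Suppose that $x_\mu(0)\to x_0\in\operatorname{dom}\partial h$ and that $\bigcup_\mu\partial h_\mu(x_\mu(0))$ is bounded.*

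*Then, along some sequence $\mu(n)\to0$, $x_\mu$ converges in both senses of theorem 4.1 to a solution of (SRB) starting from $x_0$. If there is only one such solution, the whole family converges to it.*

**Proof.** Let $u_\mu$ be associated with $x_\mu$ as in the definition. Every sequence $\mu(n)\to0$ has a subsequence along which the bounded vectors $u_{\mu(n)}(0)$ converge. Theorem 4.1 applies to this subsequence, and the limit solution starts from $\lim x_\mu(0)=x_0$. Both claims follow. $\square$

The second corollary contains [3, corollary 5.1], where $H$ is finite dimensional and $\theta$ is a Legendre function.

**Corollary 4.2** *Assume* **H1-2**. *Let $\theta:H\to[0,+\infty]$ be convex, lower semicontinuous, and differentiable at a point $x_0\in\operatorname{int}\operatorname{dom}\theta$. With $\nu>0$ and $C=\overline{\operatorname{dom}\theta}$, set*

$$h_\mu=\frac\nu2|\cdot|^2+\mu\theta,\qquad h=\frac\nu2|\cdot|^2+\delta_C .$$

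*The corresponding systems have unique solutions $x_\mu$ and $x$ starting from $x_0$, and $x_\mu\to x$ as $\mu\to0$ in both senses of theorem 4.1.*

**Proof.** We have $\partial h_\mu(x_0)=\{\nu x_0+\mu\nabla\theta(x_0)\}$ and $\partial h(x_0)=\{\nu x_0\}$. This gives uniqueness, and convergence of the initial subgradients. It remains to check Mosco convergence along a sequence $\mu(n)\to0$.

The lower inequality holds because $h_\mu\ge h$ and $h$ is weakly lower semicontinuous. For $z\in C$, take $y_n\in\operatorname{dom}\theta$ tending to $z$ so slowly that $\mu(n)\theta(y_n)\to0$. For $z\notin C$, take $y_n=z$. $\square$

The choice $\theta(x)=\sum_j(x_j\ln x_j+1/e)$ on $\mathbb R^p_+$ gives the Lotka-Volterra limit mentioned in section 2.

## 5 Extensions. Lipschitz perturbations and monotone operators.

Consider finally

$$\text{(XSRB)}\qquad\frac d{dt}Ax(t)+\beta Ax(t)+\nabla\Phi(x(t))+F(x(t))\ni0$$

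under the following hypotheses.

**H5.** $F:H\to H$ is globally Lipschitz continuous.

**H6.** Either (i) $A=\partial h$ with $h$ as in **H3**, and $\beta\ge0$; or (ii) $A$ is maximal monotone and $\alpha$-strongly monotone for some $\alpha>0$, and $\beta=0$.

In both cases $G=A^{-1}$ is defined on all of $H$ and satisfies (1); in case (ii) this follows from Minty's theorem, see [7, chapter II]. Solutions are defined as in section 3, with $u(t)\in Ax(t)$ and

$$\text{(XSRBaux)}\qquad\dot u(t)+\beta u(t)+(\nabla\Phi+F)(Gu(t))=0 .$$

The two cases of the next theorem are [3, theorems 6.1 and 6.2].

**Theorem 5.1** *Assume* **H1-2** *and* **H5-6**, *and let $x_0\in\operatorname{dom}A$. Then points* **a**, **b** *and* **c** *of theorem 3.1 hold for (XSRB) and (XSRBaux), with $A$ in place of $\partial h$.*

**Proof.** As before, it suffices to show that a maximal solution $u$ of (XSRBaux) is global. Keep the notation $x=Gu$ and $\Delta$.

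Put $\Psi=\Phi+\beta h$ in case (i) and $\Psi=\Phi$ in case (ii). In case (i), $h$ attains its minimum at $G0$, so $\Psi$ is bounded below. Moreover the subgradient inequalities

$$\langle u(t),\Delta x\rangle\le\Delta h(x)\le\langle u(t+\tau),\Delta x\rangle,$$

valid for $\tau$ of either sign, show that $h\circ x$ is continuous and that $\Delta h(x)=\langle u(t),\Delta x\rangle+o(\tau)$.

In both cases, therefore, $W=1+\frac12|x|^2+\Psi(x)-\inf\Psi$ is continuous. As $\tau\downarrow0$, the equation and (1) give

$$\Delta W=\langle x-F(x),\Delta x\rangle-\frac1\tau\langle\Delta u,\Delta x\rangle+o(\tau)\le\frac\tau{4\alpha}|x-F(x)|^2+o(\tau).$$

By **H5** there is $K>0$ such that $\frac1{4\alpha}|y-F(y)|^2<K(1+\frac12|y|^2)$ for all $y\in H$. Hence $\Delta(e^{-Kt}W)<0$ for small $\tau>0$. The minimum argument of theorem 3.1 yields $W(T)\le e^{KT}W(0)$ for $T<t_{\max}$.

Suppose that $t_{\max}$ is finite. Then $x$ is bounded, and so is $\frac d{dt}(e^{\beta t}u)=-e^{\beta t}(\nabla\Phi+F)(x)$. Hence $u$ and then $\dot u$ are bounded, contrary to **F2**. $\square$

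## References

[1] F. Alvarez, J. Bolte, O. Brahic (2004) Hessian Riemannian gradient flows in convex programming, *SIAM J. Control Optim.*, **43**, 477–501.

[2] H. Attouch (1984) Variational Convergence for Functions and Operators, Pitman.

[3] H. Attouch, J. Bolte, P. Redont, M. Teboulle (2004) Singular Riemannian barrier methods and gradient-projection dynamical systems for constrained optimization, *Optimization*, **53**, 435–454.

[4] H. H. Bauschke, P. L. Combettes (2017) Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second edition, Springer.

[5] D. A. Bayer, J. C. Lagarias (1989) The nonlinear geometry of linear programming, I and II, *Trans. Amer. Math. Soc.*, **314**, 499–526 and 527–581.

[6] R. Berthier, L. Pillaud-Vivien (2026) Incremental learning in mirror flows, arXiv:2606.23198.

[7] H. Brézis (1973) Opérateurs maximaux monotones, *Mathematics Studies 5*, North-Holland.

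[8] P.-L. Cauvin, P. Mertikopoulos (2026) Bregman meets Lévy: stochastic mirror descent with heavy-tailed noise in continuous and discrete time, arXiv:2606.03769.

[9] J. Kato, A. Strauss (1967) On the global existence of solutions and Liapunov functions, *Ann. Mat. Pura Appl.* (4), **77**, 303–316.

[10] P. Mertikopoulos, W. H. Sandholm (2016) Learning in games via reinforcement and regularization, *Math. Oper. Res.*, **41**, 1297–1324.

[11] P. Mertikopoulos, M. Staudigl (2018) On the convergence of gradient-like flows with noisy gradient input, *SIAM J. Optim.*, **28**, 163–197.
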